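\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\bH}{\mathbf{H}}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{A correlation inequality for CPA:\\
Rigorous bounds on the Anderson model in imaginary time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the coherent potential approximation (CPA) is a lower bound for the averaged imaginary-time propagator of the Anderson model, in every dimension and at every disorder strength. The hopping amplitudes must be non-negative, and the single-site law can be any law with all exponential moments. The cluster versions of CPA increase monotonically to the exact propagator, also for correlated or time-dependent disorder that obeys the FKG condition. For bounded independent disorder and energies below the spectrum, the error of the CPA Green's function is at most the first crossed diagram, with the optimal constant. For the Holstein polaron, dynamical CPA bounds the ground state energy from above, with an explicit error. These results follow from a new inequality between free and classical moments.
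\end{abstract}

\noindent PACS numbers: 71.23.-k, 71.38.-k, 02.50.Cw

\bigskip

A mean-field theory is most useful when one knows on which side of the truth it lies. For the theories of Weiss and of Hartree and Fock, a variational principle settles this. The standard mean-field theory of the Anderson model \cite{And} is the coherent potential approximation (CPA) \cite{Sov,EKL}, together with its extensions to clusters \cite{Tsu} and to dynamical disorder \cite{Sum}. CPA is known to have the correct analytic structure \cite{MH} and the correct low moments \cite{EKL}. It is exact for Cauchy disorder \cite{Llo} and in infinite dimension \cite{VV}. To our knowledge, however, the sign of its error at a given dimension and disorder strength has not been determined for a general single-site law.

Neu and Speicher \cite{NS1,NS2} found a Hamiltonian whose exact solution is CPA. They put randomly rotated copies of a fixed matrix on the sites of Wegner's $n$-orbital model \cite{Weg}. As $n\to\infty$ these become free random variables in the sense of Voiculescu \cite{VDN}. The error of CPA is therefore a difference between the mixed moments of independent variables and of free variables with the same laws. For Gaussian variables such differences are sums of crossed Wick pairings, and for the comparison with semicircular variables they are estimated very generally in \cite{BBH}. For arbitrary compactly supported laws, Hein\"avaara \cite{Hei} has compared the classical and the free sum of two variables. The lattice problem needs more. It involves arbitrary words in many variables, and already for a binary alloy the cumulants have both signs.

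Here we prove a correlation inequality for such words (Theorem 1). It shows that CPA is a rigorous bound for the Anderson model itself, and that merging clusters can only improve this bound (Theorem 2). It also gives a bound in the opposite direction (Theorem 3), and it covers dynamical CPA, the case left for later study in \cite{NS1} (Theorem 4). The hypothesis, log-supermodularity, is the one under which Ruozzi \cite{Ruo} proved by a different method that the Bethe approximation bounds a classical partition function. Our results concern imaginary time and energies below the spectrum. They give no pointwise information inside the band.

We begin with the model. On $\ell^2(\Z^d)$ let
\begin{equation}\label{ham}
H=H_0+\sum_r V_r\,|r\rangle\langle r|,\qquad
H_0=-\sum_{r,r'}v_{r-r'}\,|r\rangle\langle r'| .
\end{equation}
The real random potential may depend measurably on imaginary time. Except in Theorem 5, we always assume
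\begin{equation}\label{ass}
v_r=v_{-r}\ge0,\quad v_0=0,\quad \sum_r v_r<\infty,\qquad
\sup_{r,t}\E\, e^{a|V_r(t)|}<\infty\ \text{ for all }a .
\end{equation}
A path $\gamma$ of duration $t$ consists of sites $r_1,\dots,r_m$ and times $0=t_0<\dots<t_m=t$. It stays at $r_k$ during $[t_{k-1},t_k)$. Paths carry the non-negative measure $d\gamma=\prod_{k<m}v_{r_k-r_{k+1}}dt_k$. With $I=\{1,\dots,m\}$, put
\begin{equation}\label{Mg}
X_k=\int_{t_{k-1}}^{t_k}V_{r_k}(s)\,ds,\qquad
M_\gamma(S)=\E\prod_{k\in S}e^{-X_k}\quad(S\subset I).
\end{equation}
The averaged propagator is
\begin{equation}\label{FK}
K_t(r,r')=\int_{\gamma:\,r\to r'}M_\gamma(I)\,d\gamma .
\end{equation}
For static disorder this is the Feynman--Kac formula for $\E\langle r|e^{-tH}|r'\rangle$.

To describe CPA in the same terms, let $M$ be any real function on the subsets of a finite ordered set $I$, with $M(\emptyset)=1$. A partition is non-crossing if there are no $a<b<c<d$ with $a,c$ in one block and $b,d$ in another. The non-crossing cumulants $\kappa$ of $M$ are defined recursively by
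\begin{equation}\label{cum}
M(S)=\sum_{\pi\in NC(S)}\kappa_\pi,\qquad \kappa_\pi=\prod_{U\in\pi}\kappa(U).
\end{equation}
Let $\sigma$ be an arbitrary partition of $I$. We call its classes \emph{colours}, and we keep in (\ref{cum}) only the partitions whose blocks are monochromatic:
\begin{equation}\label{free}
F_\sigma M(S)=\sum_{\pi\in NC(S),\ \pi\ \text{monochromatic}}\kappa_\pi .
\end{equation}
Speicher \cite{Spe} showed that freeness is equivalent to the vanishing of mixed cumulants. So if $M$ lists the moments of some variables, then $F_\sigma M$ lists their moments after the colours have been made free, with the joint law inside each colour unchanged.

Now let $\cP$ be a partition of $\Z^d$ into finite cells. Along a path, give $j$ and $k$ the same colour if $r_j$ and $r_k$ lie in the same cell, and define
\begin{equation}\label{KP}
K^{\cP}_t(r,r')=\int_{\gamma:\,r\to r'}F_\sigma M_\gamma(I)\,d\gamma,\qquad
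G^{\cP}(z)=\int_0^\infty e^{zt}K_t^{\cP}\,dt .
\end{equation}
We check that this is CPA by means of an identity that will also drive the proofs. It is a combinatorial form of subordination; compare \cite{LS,FMNS}.

A block is \emph{nested} in another if it lies between the first and last elements of the other. It is \emph{outer} if it is nested in no block. A partition is \emph{irreducible} if it has only one outer block. For a colour $A$, let $D_A(S)$ be the part of the sum (\ref{free}) in which no outer block has colour $A$, with $D_A(\emptyset)=1$. Then
\begin{equation}\label{sub}
F_\sigma M(S)=\sum_{T\subset S\cap A}M(T)\prod_{Y}D_A(Y),
\end{equation}
where $Y$ runs over the $|T|+1$ possibly empty intervals into which $T$ cuts $S\setminus T$.

To see this, assign to $\pi$ the union $T$ of those blocks of colour $A$ that are nested in no block of another colour. No element of $T$ lies between the ends of a block of another colour. Hence each remaining block lies in a single $Y$, and the partition of $Y$ has no outer block of colour $A$. Conversely, any such partitions of the intervals $Y$, together with any non-crossing partition of $T$, form a $\pi$ that is assigned this $T$. The sum over the partitions of $T$ is $M(T)$, which proves (\ref{sub}).

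Expanding the exponentials turns (\ref{KP}) into the Born series, with each moment of $V$ replaced by its free version. The series converges absolutely by (\ref{ass}), since in order $n$ one has $\sum_\pi|\kappa_\pi|\le64^n\sup\E|V|^n$ and the time integrals give $t^n/n!$. Let $-\Sigma_C$ be the sum of the irreducible terms with outer block in the cell $C$, without their two external lines. Cutting between outer blocks shows that $K^{\cP}$ is the propagator in the deterministic retarded potential $\sum_C\Sigma_C$. In the same way, the factors $D_A$ for the colour of $C$ sum to the propagator with $\Sigma_C$ omitted.

Thus (\ref{sub}) says that \emph{replacing $\Sigma_C$ by the true random potential in $C$ leaves the averaged propagator unchanged}. This is the defining condition of CPA, and it fixes $\Sigma_C$ order by order. Larger cells give the molecular CPA \cite{Tsu}, and time-dependent potentials give the dynamical CPA \cite{Sum}. For single sites and bounded static identically distributed $V_r$, one recovers the result of \cite{NS1,NS2}: below the CPA band,
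\begin{equation}\label{soven}
G^{\cP}(z)=(H_0+\Sigma-z)^{-1},\qquad
\E\,\frac{V_0-\Sigma}{1+(V_0-\Sigma)\,G^{\cP}_{00}(z)}=0 .
\end{equation}

We come to the inequality. A positive set function with $M(\emptyset)=1$ is \emph{log-supermodular} if
\begin{equation}\label{lsm}
M(S\cup T)\,M(S\cap T)\ge M(S)\,M(T)\qquad\text{for all }S,T .
\end{equation}
For $f=\log M$, this is equivalent to the non-negativity of all second differences
\begin{equation}\label{second}
f(S\cup\{j,k\})-f(S\cup\{j\})-f(S\cup\{k\})+f(S),\qquad j\ne k,\quad j,k\notin S .
\end{equation}
Let $J_{jk}$ be the maximum of (\ref{second}) over $S$. Write $j\sim k$ if $j$ and $k$ have the same colour, and put
\begin{equation}\label{Cr}
M_\sigma(S)=\prod_{A\in\sigma}M(S\cap A),\qquad
\Cr=\sum_{\substack{a<b<c<d\\ a\sim c,\ b\sim d,\ a\not\sim b}}J_{ac}J_{bd}.
\end{equation}
So $M_\sigma$ describes classically independent colours, and $\Cr$ is a weighted number of crossings.

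\begin{theorem}
Let $M$ be log-supermodular.

(a) If $\sigma$ refines $\sigma'$, then $0<F_\sigma M\le F_{\sigma'}M$. In particular,
\[
\prod_{k\in I}M(\{k\})\le F_\sigma M(I)\le M(I).
\]

(b) For every $\sigma$,
\[
e^{-\Cr}\,M_\sigma(I)\le F_\sigma M(I)\le M_\sigma(I).
\]
\end{theorem}

For example, take any word in bounded, positive, increasing functions of real random variables, each letter depending on one variable. For independent variables the moments of its subwords satisfy (\ref{lsm}), by Chebyshev's covariance inequality. Hence the expectation of the word for free variables is at most its expectation for independent ones.

\medskip
\begin{proof}
Place $I$ on a circle. Being non-crossing does not depend on where the circle is cut, so neither do $\kappa$ and $F_\sigma M$. A \emph{string} is a subset of $I$ with the linear order given by some cut. The Boolean cumulant \cite{SW} of a non-empty string $S$ is the sum $\beta(S)$ of $\kappa_\pi$ over the irreducible $\pi\in NC(S)$. These numbers satisfy, and are determined by,
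\begin{equation}\label{bool}
M(S)=\sum_{S=S_1\cdots S_p}\beta(S_1)\cdots\beta(S_p),
\end{equation}
where the sum is over all ways of cutting $S$ into consecutive non-empty intervals. Call a positive set function with $M(\emptyset)=1$ \emph{admissible} if $\beta\ge0$ on all strings.

\emph{Step 1. Log-supermodular functions are admissible, and so are products of admissible functions.}
The first claim follows from Kaluza's argument \cite{Kal}. Label a string $1,\dots,p$, and write $M_{i,j}$ and $\beta_{i,j}$ for the values on $\{i,\dots,j\}$, with $M_{j+1,j}=1$. By (\ref{bool}),
\[
\sum_{j\le p}\beta_{1,j}\,\frac{M_{j+1,p}}{M_{1,p}}=1 .
\]
For $p\ge2$, subtract the same identity for $p-1$:
\[
\frac{\beta_{1,p}}{M_{1,p}}
=\sum_{j<p}\beta_{1,j}\Bigl(\frac{M_{j+1,p-1}}{M_{1,p-1}}-\frac{M_{j+1,p}}{M_{1,p}}\Bigr).
\]
The brackets are non-negative by (\ref{lsm}). Since $\beta_{1,1}>0$, induction gives $\beta_{1,p}\ge0$.

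For the second claim, multiply the expansions (\ref{bool}) of two functions and group the terms by their common cuts. The Boolean cumulant of the product is the sum of the terms with no common cut, and these are non-negative.

\emph{Step 2. If $M$ is admissible, then $F_\sigma M$ is admissible and all $D_A\ge0$.}
Let $B$ denote the Boolean cumulants of $F_\sigma M$. Then $B(S)=0$ unless both ends of $S$ have the same colour $A$. In that case the bijection behind (\ref{sub}), restricted to irreducible partitions, gives
\[
B(S)=\sum_T\beta(T)\prod_YD_A(Y),
\]
where $T\subset S\cap A$ contains both ends of $S$. On the other hand, $D_A(Y)$ is the sum of $B(Y_1)\cdots B(Y_p)$ over the ways of cutting $Y$ into intervals none of which begins with colour $A$. Each $Y$ is shorter than $S$, so induction gives $B\ge0$ and $D_A\ge0$. By (\ref{bool}) we also have $F_\sigma M(S)\ge\prod_{k\in S}M(\{k\})>0$.

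\emph{Step 3. The derivative of $F_\sigma$.}
Write $F=F_\sigma M$. For a non-empty set $T$ of colour $A$, put $c(T)=\prod_YD_A(Y)$, where $Y$ now runs over the $|T|$ \emph{circular} arcs between consecutive elements of $T$. Fix a non-empty $U\subset A$. In a non-crossing partition with the block $U$, the arcs of $U$ are partitioned separately. Therefore
\[
\frac{\partial F(I)}{\partial\kappa(U)}=\prod_{Y\text{ arc of }U}F(Y),\qquad
\frac{\partial M(T)}{\partial\kappa(U)}=\prod_{Y\text{ arc of }U}M(T\cap Y)\quad(T\supset U).
\]
Insert (\ref{sub}) for each $F(Y)$, and let $T$ be the union of $U$ with the sets chosen in the arcs. This gives
\[
\frac{\partial F(I)}{\partial\kappa(U)}=\sum_{U\subset T\subset A}c(T)\,\frac{\partial M(T)}{\partial\kappa(U)} .
\]
Hence $dF(I)=\sum_Tc(T)\,dM(T)$, summed over the non-empty monochromatic sets.

Next cut the circle just before an element $k\in A$, and apply (\ref{sub}) to $I$. The terms with $k\notin T$ vanish, because their first interval begins with colour $A$. So $F(I)=\sum_{T\ni k}c(T)M(T)$. For admissible $M$, the numbers $\lambda_T=c(T)M(T)/F(I)$ therefore satisfy
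\begin{equation}\label{der}
d\log F_\sigma M(I)=\sum_T\lambda_T\,d\log M(T),\qquad
\lambda_T\ge0,\qquad \sum_{T\ni k}\lambda_T=1\quad(k\in I).
\end{equation}
The same holds with any subset of $I$ as ground set. In particular, \emph{$F_\sigma$ preserves monotonicity along any smooth path of admissible functions.}

\emph{Step 4. Interpolation between independence and freeness.}
Let $M=e^f$ be log-supermodular. For $0\le s\le1$ define, with pointwise powers and products,
\begin{equation}\label{Ns}
N_s=M_\sigma^{\,1-s}\;F_\sigma(M^s).
\end{equation}
Then $N_0=M_\sigma$ and $N_1=F_\sigma M$. Both $M^s$ and $M_\sigma^{1-s}$ are log-supermodular, so $N_s$ is admissible by Steps 1 and 2.

Write $\Delta_kf(S)=f(S\cup\{k\})-f(S)$ and $T_{<k}=\{j\in T:j<k\}$, so that $f(T)=\sum_{k\in T}\Delta_kf(T_{<k})$. Let $\lambda_T$ be the coefficients belonging to $M^s$. Then (\ref{der}) gives
\begin{align*}
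-\frac{d}{ds}\log N_s(I)
&=\sum_A\Bigl[f(A)-\sum_{T\subset A}\lambda_Tf(T)\Bigr]\\
&=\sum_A\sum_{k\in A}\sum_{T\ni k}\lambda_T\bigl[\Delta_kf(A_{<k})-\Delta_kf(T_{<k})\bigr].
\end{align*}
This rearrangement is the usual proof of Shearer's inequality \cite{MT}. The last bracket is a sum of second differences (\ref{second}), one for each $j\in A_{<k}\setminus T$. With $\lambda_{jk}=\sum_{T\ni j,k}\lambda_T$ we obtain
\begin{equation}\label{two}
0\le-\frac{d}{ds}\log N_s(I)\le\sum_{j<k,\ j\sim k}J_{jk}\,(1-\lambda_{jk}).
\end{equation}
The left inequality holds on every ground set, so $N_s$ decreases pointwise. This proves the upper bound in (b).

Now let $\sigma$ refine $\sigma'$. By (\ref{free}) we have $F_{\sigma'}F_\sigma M=F_\sigma M$, and by (\ref{lsm}) we have $M_\sigma\le M$. Apply Step 3 for $\sigma'$, first to the path $N_s$ and then to the log-supermodular path $M_\sigma^{1-u}M^u$, $0\le u\le1$. This yields
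\[
F_\sigma M=F_{\sigma'}N_1\le F_{\sigma'}N_0=F_{\sigma'}M_\sigma\le F_{\sigma'}M,
\]
which proves (a).

\emph{Step 5. Crossings.}
Fix $j<k$ of colour $A$, and let $I_1,I_2$ be the two open arcs between them. Let $\tau$ be the refinement of $\sigma$ that splits every colour other than $A$ into its parts in $I_1$ and $I_2$. Cut the circle just before $j$. In the bijection behind (\ref{sub}), $k$ belongs to $T$ exactly when no block of another colour meets both arcs. Hence the coefficients belonging to $M$ satisfy
\[
\lambda_{jk}=\frac{F_\tau M(I)}{F_\sigma M(I)}=\frac{F_\sigma M_\tau(I)}{F_\sigma M(I)} .
\]
For the second equality, note that a block in $I_1$ never crosses a block in $I_2$. So on a colour other than $A$, the cumulants of $M_\tau$ equal $\kappa(U)$ if $U$ lies in one arc, and vanish otherwise.

Apply (\ref{der}) along the log-supermodular path $M_\tau^{1-u}M^u$. If $T\subset A$, then $M(T)=M_\tau(T)$. If $T$ has another colour, then
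\[
\log\frac{M(T)}{M_\tau(T)}=f(T)-f(T\cap I_1)-f(T\cap I_2)
\le\sum_{b\in T\cap I_1,\ d\in T\cap I_2}J_{bd}.
\]
At each point of the path, the coefficients of the sets $T$ containing a given $b$ add up to one. Therefore
\[
1-\lambda_{jk}\le-\log\lambda_{jk}\le\sum_{b\in I_1,\ d\in I_2,\ b\sim d,\ b\not\sim j}J_{bd}.
\]
For $M^s$ the right side is multiplied by $s$. Insert this into (\ref{two}). Each crossing is counted twice, so $-\frac{d}{ds}\log N_s(I)\le2s\,\Cr$. Integration over $s$ gives the lower bound in (b).
\end{proof}

We return to the lattice. Call the disorder \emph{attractive} if $M_\gamma$ is log-supermodular for every path. For $M_\gamma$, the second difference (\ref{second}) equals
\begin{equation}\label{cov}
\int_0^1\!\!\int_0^1\mathrm{Cov}_{u,u'}(X_j,X_k)\,du\,du',
\end{equation}
where the covariance is taken in the measure tilted by $\exp(-uX_j-u'X_k-\sum_{i\in S}X_i)$. The following kinds of disorder are therefore attractive.
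\begin{itemize}
\item[(i)] Static independent potentials with any laws allowed by (\ref{ass}). The tilt keeps the sites independent, so the covariance is zero or a positive multiple of a variance.
\item[(ii)] Gaussian fields with non-negative covariance, which the tilt does not change.
\item[(iii)] Fields that are continuous in probability and whose finite-dimensional laws obey the FKG lattice condition. Approximate the $X_k$ by Riemann sums. The tilt preserves the lattice condition, so the covariance is non-negative by the FKG inequality \cite{FKG}, and (\ref{lsm}) passes to the limit.
\end{itemize}
Class (iii) contains alloys distributed as the plus state of an Ising ferromagnet. It also contains independent birth-and-death processes such as telegraph noise, since their transition matrices have non-negative $2\times2$ minors \cite{KM}.

Let $K^{\rm vc}$ be the propagator of the virtual crystal, in which $V$ is replaced by $\E V$.

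\begin{theorem}
Assume (\ref{ass}) and let the disorder be attractive. If $\cP$ refines $\cP'$, then for all $t>0$ and all $r,r'$,
\begin{equation}\label{chain}
0\le K^{\rm vc}_t(r,r')\le K^{\cP}_t(r,r')\le K^{\cP'}_t(r,r')\le K_t(r,r').
\end{equation}
If the cell containing $r$ increases to $\Z^d$, then $K_t^{\cP}(r,r')\to K_t(r,r')$.
\end{theorem}

\begin{proof}
Apply Theorem 1(a) to each path, use $\E e^{-X_k}\ge e^{-\E X_k}$, and integrate against $d\gamma\ge0$. A path that stays in one cell has its exact weight in (\ref{KP}). Since $K_t$ is finite by (\ref{ass}) and Jensen's inequality, the last claim follows by dominated convergence.
\end{proof}

Consider in particular the Anderson model with bounded single-site law $\mu$. Let $\nu$ be its density of states and $\nu_0$ that of $H_0$. The single-site CPA density of states is the free convolution $\nu_0\boxplus\mu$ \cite{NS2}, so
\begin{equation}\label{sand}
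\int e^{-tE}\,d(\nu_0\boxplus\mu)\le\int e^{-tE}\,d\nu\le\int e^{-tE}\,d(\nu_0*\mu),\qquad t>0 .
\end{equation}
The right inequality is the familiar Golden--Thompson bound, and the left one is its counterpart from below. For nearest-neighbour hopping, $-H$ is unitarily equivalent to $H_0-V$, so (\ref{sand}) holds for all real $t$. The pressure of an ideal Boltzmann or Bose gas, with chemical potential below the spectrum, is a positive combination of these integrals. Thus CPA bounds its grand potential from above, as a variational theory would.

Part (b) of Theorem 1 shows that the first diagram omitted by CPA controls the entire error. The resulting bound resembles the skeleton inequalities of $\varphi^4$ theory \cite{BFS}.

\begin{theorem}
Let the hopping obey (\ref{ass}), and let the $V_r$ be static and independent with values in $[0,W]$. For real $z<E_0=-\sum_rv_r$, put $G=(H-z)^{-1}$ and $G^0=(H_0-z)^{-1}$. Then
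\begin{equation}\label{skel}
0\le\E\,G_{rr'}-G^{\cP}_{rr'}(z)\le\Bigl(\frac W2\Bigr)^4\sum_{a,b}\E\bigl[G_{ra}\,(G_{ab})^3\,G_{br'}\bigr],
\end{equation}
where $a$ and $b$ run over sites in different cells. The constant cannot be reduced. Moreover, for every finitely supported $\phi\ge0$,
\begin{equation}\label{shift}
(\phi,G^{\cP}(z)\phi)\le\E\,(\phi,G\phi)\le(\phi,G^{\cP}(z+\delta)\phi),\qquad
\delta=\Bigl(\frac W2\Bigr)^4\sum_{b\ne0}(G^0_{0b})^3 .
\end{equation}
The last form is defined by (\ref{KP}) and may be infinite if $z+\delta$ reaches the CPA band.
\end{theorem}

\begin{proof}
The lower bounds follow from (\ref{chain}). By independence, $(M_\gamma)_\sigma=M_\gamma$. Every law on $[0,W]$ has variance at most $(W/2)^2$. So (\ref{cov}) gives
\[
J_{jk}\le(W/2)^2(t_j-t_{j-1})(t_k-t_{k-1})\quad\text{if }r_j=r_k,
\]
and $J_{jk}=0$ otherwise. Thus $\Cr$ is at most $(W/2)^4$ times the volume of the set of times $s_1<s_2<s_3<s_4$ at which the path is at $a,b,a,b$, with $a$ and $b$ in different cells.

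Theorem 1(b) gives $M_\gamma(I)-F_\sigma M_\gamma(I)\le\Cr\,M_\gamma(I)$. For a fixed potential, cut the path at the four times and integrate over the five pieces. Each piece gives a resolvent, and (\ref{skel}) follows.

If $V_r$ is $0$ or $W$ with equal probability, the Born series of $\E G$ and $G^{\cP}$ first differ in order four, in the words $V_aV_bV_aV_b$. The difference of these moments is $(\mathrm{Var}\,V_0)^2=(W/2)^4$. So (\ref{skel}) is an equality to leading order as $W\to0$.

For (\ref{shift}), put on paths of all durations and with all endpoints $r,r'$ the measure
\begin{equation}\label{rho}
d\rho=e^{zt}\,\phi(r)\phi(r')\,M_\gamma(I)\,d\gamma\,dt .
\end{equation}
Then $\int d\rho=\E(\phi,G\phi)$ and $\int t\,d\rho=\E\|G\phi\|^2$. Since $0\le G_{ab}\le G^0_{ab}$, the Schur test gives
\[
\int\Cr\,d\rho\le\Bigl(\frac W2\Bigr)^4\E\sum_{a\ne b}(G\phi)_a\,(G^0_{ab})^3\,(G\phi)_b\le\delta\int t\,d\rho .
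\]
By Theorem 1(b) and $e^x\ge1+x$,
\begin{equation}\label{jen}
(\phi,G^{\cP}(z+\delta)\phi)\ge\int e^{\delta t-\Cr}\,d\rho\ge\int(1+\delta t-\Cr)\,d\rho\ge\int d\rho ,
\end{equation}
as claimed.
\end{proof}

In (\ref{shift}) the exact Green's function lies between two values of the CPA Green's function. For nearest-neighbour hopping in $d\ge4$, the shift $\delta$ stays finite as $z\uparrow E_0$, because $G^0_{0b}=O(|b|^{2-d})$. By monotone convergence, (\ref{shift}) then holds also at $z=E_0$. For identically distributed potentials with $0$ in their support, this is the Lifshitz edge of the spectrum.

For dynamical disorder the inequalities locate an energy. Take nearest-neighbour hopping of strength $v$, attach a copy of a quantum system with Hamiltonian $h$ to each site, and couple it to the particle through an observable $q$:
\begin{equation}\label{pol}
\bH=H_0+\sum_rh_r+\sum_r|r\rangle\langle r|\otimes q_r .
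\end{equation}
We treat two cases. The first is the Holstein model, with $h=\omega\,b^*b$ and $q=g(b+b^*)$. In the second, $h$ is a finite real symmetric tridiagonal matrix with negative entries next to the diagonal and lowest eigenvalue zero, and $q$ is diagonal with strictly increasing entries. This includes two-level systems.

Let $\Omega$ be the product of the ground states of the $h_r$. By the Feynman--Kac formula, $\langle r,\Omega|e^{-t\bH}|r',\Omega\rangle$ has the form (\ref{FK}) with independent stationary processes $V_r(t)$. In the Holstein model they are Gaussian with covariance $g^2e^{-\omega|t-t'|}$. In the second case they are birth-and-death processes. Both are attractive.

Let $E=\inf\mathrm{spec}\,\bH$. For the partition $\cP$ into the cubes $La+\{0,\dots,L-1\}^d$, $a\in\Z^d$, let $E_L$ be the supremum of the real $z$ for which all $G^{\cP}_{rr'}(z)$ are finite. Thus $E_1$ is the polaron energy of dynamical CPA, or of single-particle dynamical mean-field theory \cite{Sum,Ciu}, and $E_L$ is its cluster version.

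\begin{theorem}
In both cases, if $L$ divides $L'$, then
\begin{equation}\label{en1}
E\le E_{L'}\le E_L\le E+\frac{\pi^2dv}{(L+1)^2}.
\end{equation}
In the Holstein model, for all $v,g,\omega>0$,
\begin{equation}\label{en2}
0\le E_1-E\le\frac{(2d)^{3/2}\,g^4v^3}{4\,\omega^6}.
\end{equation}
\end{theorem}

For the Holstein model, the ordering $E\le E_{L'}\le E_L$ could also be read off from Wick's formula. The other case and the error bound (\ref{en2}) use Theorem 1.

\medskip
\begin{proof}
The first two inequalities in (\ref{en1}) follow from (\ref{chain}).

Let $Q$ be a cube of side $\ell$. Let $\bH_Q$ be the Hamiltonian with the particle confined to $Q$ and the systems outside $Q$ removed, and let $e_\ell$ be its lowest eigenvalue. The spectrum of $\bH_Q$ is discrete and its semigroup preserves positivity. So it has a non-negative ground state, which overlaps $\phi\otimes\Omega$ for $\phi=1_Q$. Let $\rho_Q$ be the measure (\ref{rho}) restricted to paths in $Q$. Then $\int d\rho_Q\to\infty$ as $z\uparrow e_\ell$. If $Q$ is a cell, these paths have their exact weight in (\ref{KP}), and all other paths have positive weight. Hence $E_L\le e_L$.

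Let $\chi_a$, $a\in\Z^d$, be the translates of the normalized positive ground state of $H_0$ restricted to $Q$, regarded as multiplication operators. Then $\sum_a\chi_a^2=1$, and
\[
e_\ell\le\sum_a\chi_a\bH\chi_a
=\bH-\Bigl(1-\cos\frac{\pi}{\ell+1}\Bigr)H_0
\le\bH+\frac{\pi^2dv}{(\ell+1)^2}.
\]
This completes (\ref{en1}) and shows that $e_\ell\to E$.

Now take the Holstein model with single-site cells, and let $z<e_\ell$. A crossing at the times $s_1<s_2<s_3<s_4$ enters $\Cr$ with the weight
\[
g^4e^{-\omega(s_3-s_1)-\omega(s_4-s_2)}
=g^4e^{-\omega(s_2-s_1)}\,e^{-2\omega(s_3-s_2)}\,e^{-\omega(s_4-s_3)} .
\]
Put $\psi=(\bH_Q-z)^{-1}\phi\otimes\Omega$, $R_k=(\bH_Q-z+k\omega)^{-1}$ and $P_a=|a\rangle\langle a|$. Cutting the paths at the four times gives
\[
\int\Cr\,d\rho_Q=g^4\sum_{a\ne b}(\psi,P_aR_1P_bR_2P_aR_1P_b\psi),\qquad
\int t\,d\rho_Q=\|\psi\|^2 .
\]
With $\bar v=v\sqrt{2d}$ we have $\|[\bH_Q,P_a]\|\le\bar v$. Since $\|R_k\|\le1/(k\omega)$, it follows that $\|(1-P_a)R_kP_a\|\le\bar v/(k\omega)^2$. By the Cauchy--Schwarz inequality,
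\[
\int\Cr\,d\rho_Q\le\frac{g^4\bar v}{4\omega^2}\sum_{a\ne b}\|P_bR_1P_a\psi\|^2
\le\delta\,\|\psi\|^2,\qquad \delta=\frac{g^4\bar v^3}{4\omega^6}.
\]
So (\ref{jen}) applies to $\rho_Q$. Letting $z\uparrow e_\ell$ gives $E_1\le e_\ell+\delta$, and $\ell\to\infty$ gives (\ref{en2}).
\end{proof}

So far the sign of the hopping was essential. For the logarithm of the determinant it can be dropped, by a separate and elementary argument. The following statement covers magnetic fields, random conductances and random springs.

\begin{theorem}
Let $A$ be a finite hermitian matrix, let $u_1,\dots,u_p$ be vectors, and put $H(x)=A+\sum_jx_j|u_j\rangle\langle u_j|$. Let the $V_j\in[a_j,b_j]$ be independent, and assume that $H(a)$ is positive definite. Then the CPA equations
\[
\E\,\frac{V_j-\Sigma_j}{1+(V_j-\Sigma_j)g_j}=0,\qquad g_j=\langle u_j|H(\Sigma)^{-1}|u_j\rangle,
\]
have a solution with $\Sigma_j\in[a_j,b_j]$, and every such solution satisfies
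\begin{equation}\label{det}
\E\log\det H(V)\le\log\det H(\Sigma)+\sum_j\E\log\bigl(1+(V_j-\Sigma_j)g_j\bigr).
\end{equation}
\end{theorem}

\begin{proof}
For $\Sigma\in\prod_j[a_j,b_j]$, put $w_j=(1+(V_j-\Sigma_j)g_j)^{-1}$. This is a ratio of determinants of positive definite matrices, so it is positive. The map $\Sigma_j\mapsto\E[w_jV_j]/\E w_j$ sends the box continuously into itself, and Brouwer's theorem gives a solution. At any solution, $\E w_j=1$ and $\E[w_jV_j]=\Sigma_j$. The determinant is affine in each $V_j$, so independence gives
\[
\E\Bigl[\det H(V)\prod_jw_j\Bigr]=\det H(\Sigma).
\]
Jensen's inequality now gives (\ref{det}).
\end{proof}

The right side of (\ref{det}) is the usual CPA expression for the left side. It is stationary in $\Sigma$ and $g$, so its derivative with respect to $A$ is the CPA Green's function. Averaging a multi-affine determinant is also the basis of finite free convolution \cite{MSS}.

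A case in which both sides of our bound can be computed is diffusion among traps. A walker starts at the origin and jumps to each neighbour at rate one. Each site is a perfect trap with probability $c\in(0,1)$, independently of the others. Let $\bar t$ be the mean survival time, and put $g_0(s)=\langle0|(s+2d+H_0)^{-1}|0\rangle$ with $v=1$. In every dimension,
\begin{equation}\label{trap}
\bar t\ge\frac1{\Sigma_0},\qquad\text{where}\quad\Sigma_0\,g_0(\Sigma_0)=c .
\end{equation}
To see this, let $V_r=W$ on the traps and $V_r=0$ elsewhere, and take $z=-2d-s$ with $s>0$. By (\ref{chain}) we have $\sum_r\E G_{0r}\ge1/(s+\Sigma)$ and $0\le\Sigma\le cW$. Equation (\ref{soven}) becomes
\[
\Sigma\,g_0(s+\Sigma)=\frac{cW-\Sigma}{W-\Sigma}\le c .
\]
Its left side increases with $\Sigma$. Letting $W\to\infty$ and then $s\to0$ gives (\ref{trap}).

On the chain, $g_0(s)=(s^2+4s)^{-1/2}$, so $1/\Sigma_0=(1-c^2)/(4c^2)$. A walker at distances $a$ and $b$ from the nearest traps lives for a mean time $ab/2$, so the exact value is $\bar t=(1-c)/(2c^2)$. Here CPA lies below the truth by the factor $(1+c)/2$.

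Two questions remain open. We do not know whether the rotated model of \cite{NS1}, with independent eigenvalues at each site, decreases monotonically from the Anderson model at $n=1$ to CPA at $n=\infty$. Nor do we have an analogue of (\ref{skel}) inside the band. There no pointwise ordering of the two densities of states can be expected, since both have total mass one, and the oscillating path weights are not covered by Theorem 1.

\end{document}
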